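\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hh}{\mathcal H}
\newcommand{\Risk}{\mathcal R}
\newcommand{\la}{\lambda}
\newcommand{\nor}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\sffamily NYTRO Revisited: When Early Stopping\\
Factors Through Tikhonov Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NYTRO is gradient descent for kernel least squares, run on a Nystr\"om subspace
and stopped early. Angles, Camoriano, Rudi and Rosasco proved that after $t\ge2$
steps its expected excess risk is at most $4(1+\frac1{t-1})^2$ times that of
Tikhonov regularization on the same subspace. Comparisons of this kind are usually
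obtained by computing both risks and matching them term by term. We give a proof
that computes neither. The vector fitted by gradient descent is the image of the
Tikhonov fit under a matrix of norm at most $2$, and applying this matrix to the
target can only move the target away from the mean of the former. This yields the
theorem with constant $4$ for every $t\ge1$. The same argument identifies the
optimal constant for each $t$, which is at most $625/256$ when $t\ge2$.
\end{abstract}

\section{Introduction}

A least squares estimator can be regularized by adding a penalty or by halting an
iterative solver \citep{engl,yao,raskutti}. The second option is attractive because
a single run visits all levels of regularization. For kernel methods,
\citet{nytro} paired it with Nystr\"om subsampling \citep{smola,williams}, which
saves memory, and named the resulting algorithm NYTRO. Their main result,
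Theorem~5, says that on every fixed design problem and for every subsample, NYTRO
loses at most a constant factor in risk to the penalized estimator.

The original proof writes down the bias and the variance of each estimator and
compares them through inequalities between spectral filters. This scheme was used
by \citet{dhillon} for principal component regression. For gradient methods, the
shortest version we know is that of \citet{ali}, who treat the continuous time
limit. Discrete steps are treated by \citet[Appendix~A]{wu}. In all these works
each of the two risks is evaluated before they are compared.

Here we show that the evaluation can be skipped. Let $u$ and $v$ be the vectors of
values fitted by the iterative and by the penalized method, and let $\mu$ be the
vector they estimate. A geometric sum gives a deterministic matrix $W$ with $u=Wv$
and $\nor W\le2$, such that $\E u$ is at least as close to $\mu$ as to $W\mu$.
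Hence
\begin{equation}\label{eq:chain}
\E\nor{u-\mu}^2\;\le\;\E\nor{u-W\mu}^2\;=\;\E\nor{W(v-\mu)}^2
\;\le\;\nor W^2\,\E\nor{v-\mu}^2 ,
\end{equation}
and this is the theorem.

Section~\ref{sec:setting} fixes the setting and reviews the existing arguments.
Section~\ref{sec:main} states the theorem and its consequences, and
Section~\ref{sec:discussion} explains which steps have been removed. Complete
proofs are in the appendix. The proof of the main theorem uses only elementary
linear algebra.

\section{Regression and Regularization}\label{sec:setting}

We work in the setting of \citet{nytro}. This section describes it, together with
the estimators that serve as benchmarks and the way they have been compared so far.

\subsection{The Fixed Design Problem}

The inputs $x_1,\dots,x_n$ are deterministic, and the vector $y\in\R^n$ of outputs
has entries $y_i=f_*(x_i)+\epsilon_i$. We only require the $\epsilon_i$ to have
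mean zero and finite variance, which includes the i.i.d.\ noise of the original
statement. Let $k$ be a positive definite kernel, $\hh$ its reproducing kernel
Hilbert space, and $K=(k(x_i,x_j))_{i,j}$ the kernel matrix. The matrix $K$ may be
singular, and $f_*$ need not lie in $\hh$. The risk and the excess risk of a fixed
$f\in\hh$ are
\[
\mathcal E(f)=\frac1n\,\E\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad
\Risk(f)=\mathcal E(f)-\inf_{g\in\hh}\mathcal E(g).
\]
When $f$ is computed from the data, $\Risk(f)$ is random, and we study its
expectation. Norms are Euclidean for vectors and operator norms for matrices. The
symbol $\preceq$ denotes the positive semidefinite order, and $\dag$ the
pseudoinverse.

\subsection{From Tikhonov Regularization to Nystr\"om Subsampling}

For $\la>0$, \emph{kernel regularized least squares} (KRLS) returns
\[
\bar f_\la=\sum_{i=1}^n\bar\alpha_i\,k(x_i,\cdot),\qquad
\bar\alpha=(K+\la nI)^{-1}y .
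\]
Its Nystr\"om version (NKRLS) uses only a subset
$M=\{\tilde x_1,\dots,\tilde x_m\}$ of the inputs as centers. With
$K_{nm}=(k(x_i,\tilde x_j))_{i,j}$ and $K_{mm}=(k(\tilde x_i,\tilde x_j))_{i,j}$,
it is
\begin{equation}\label{eq:nkrls}
\tilde f_{m,\la}=\sum_{i=1}^m\tilde\alpha_i\,k(\tilde x_i,\cdot),\qquad
\tilde\alpha=(K_{nm}^\top K_{nm}+\la nK_{mm})^\dag K_{nm}^\top y .
\end{equation}
A large enough random subset costs little accuracy, by the following result. We
use it only in Corollary~\ref{cor:krls}(b).

\begin{theorem}[Theorem 1 of \citet{bach}, in the form quoted by \citet{nytro}]
\label{thm:bach}
Assume i.i.d.\ noise. Let $\la>0$, $\delta\in(0,1)$ and
$\tilde d(\la)=n\max_i(K(K+\la nI)^{-1})_{ii}$. If $M$ is drawn uniformly at
random, independently of the noise, and
\begin{equation}\label{eq:m}
m\ge\Big(\frac{32\,\tilde d(\la)}{\delta}+2\Big)\log\frac{n\nor K}{\delta\la},
\end{equation}
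then $\E_M\E\,\Risk(\tilde f_{m,\la})\le(1+4\delta)\,\E\,\Risk(\bar f_\la)$.
\end{theorem}

\subsection{Early Stopping and Known Risk Comparisons}\label{sec:known}

Without subsampling, \emph{early stopping} with step size $\gamma>0$ returns
\[
\breve f_{\gamma,t}=\sum_{i=1}^n(\breve\alpha_t)_i\,k(x_i,\cdot),\qquad
\breve\alpha_j=\breve\alpha_{j-1}-\frac\gamma n(K\breve\alpha_{j-1}-y),\qquad
\breve\alpha_0=0 .
\]
Its natural competitor is KRLS with $\la=1/(\gamma t)$. Along an eigenvector of
$\gamma K/n$ with eigenvalue $s\in[0,1]$, the two methods multiply the data by the
filters $1-(1-s)^t$ and $ts/(1+ts)$.

\paragraph{Discrete Time}
\citet{nytro} derive the corresponding filters for the subsampled methods and
insert them in a general trace formula for the risk. They bound the bias by a
scalar maximization. They bound the variance by splitting the spectrum at $s=1/t$
and estimating a logarithm, which is where the restriction $t\ge2$ and the
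dependence of the constant on $t$ arise. For well specified linear regression,
\citet[Theorems~A.1 and~A.2]{wu} estimate the fixed design risks of the two methods
separately and obtain a comparison up to a constant factor.

\paragraph{Continuous Time}
\citet[Theorem~1]{ali} expand the risks of gradient flow and of ridge regression in
an eigenbasis. They compare the summands using $e^{-x}\le1/(1+x)$ and
$1-e^{-x}\le1.2985\,x/(1+x)$, the latter found numerically, and obtain the constant
$1.6862$. This constant fails for discrete steps (see Corollary~\ref{cor:sharp}),
but the method carries over. One uses instead the standard estimates
\begin{equation}\label{eq:filters}
(1-s)^t\le e^{-ts}\le\frac1{1+ts},\qquad
1-(1-s)^t\le\min\{1,ts\}\le\frac{2ts}{1+ts},
\end{equation}
and arrives at the constant $4$. We regard this adaptation as the simplest proof
available from earlier work, so we claim no novelty for the value $4$ itself.

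\section{The Estimator and Main Results}\label{sec:main}

We now define NYTRO, state the comparison theorem, and draw two corollaries.

\subsection{The Algorithm}

Choose a matrix $R$ with $RR^\top=K_{mm}^\dag$ and put $A=K_{nm}R$. NYTRO performs
$t$ gradient steps on the least squares problem with design matrix $A$:
\begin{equation}\label{eq:nytro}
\hat f_{m,\gamma,t}=\sum_{i=1}^m(R\beta_t)_i\,k(\tilde x_i,\cdot),\qquad
\beta_j=\beta_{j-1}-\frac\gamma nA^\top(A\beta_{j-1}-y),\qquad\beta_0=0 .
\end{equation}

\subsection{Risk Analysis}

\begin{theorem}[NYTRO against NKRLS]\label{thm:main}
Let $M$ be any subset of the inputs, let $t\ge1$, and let $\gamma>0$ satisfy
$\gamma\nor A^2\le n$. Then
\[
\E\,\Risk\big(\hat f_{m,\gamma,t}\big)\;\le\;
4\;\E\,\Risk\big(\tilde f_{m,\frac1{\gamma t}}\big).
\]
The condition on $\gamma$ holds whenever $\gamma\nor K\le n$, and in particular for
$\gamma=1/\max_ik(x_i,x_i)$.
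\end{theorem}

Since $4<4(1+\frac1{t-1})^2$, this contains Theorem~5 of \citet{nytro}; see
Remark~\ref{rem:misprints} for two misprints in that paper. The constant enters the
proof only as a bound on $\nor W^2$ in~\eqref{eq:chain}. Keeping the exact value
gives the best possible result.

\begin{corollary}[Optimal constant]\label{cor:sharp}
For each $t\ge1$, the smallest number that can replace $4$ in
Theorem~\ref{thm:main} is $\kappa_t^2$, where
\[
\kappa_t=\max_{0\le r\le1}w_t(r),\qquad
w_t(r)=1-r^t+\frac1t\sum_{j=0}^{t-1}r^j .
\]
We have $\kappa_1=2$ and $\kappa_2=25/16$. The sequence $\kappa_t$ is nonincreasing
and tends to $\sup_{x>0}(1+1/x)(1-e^{-x})$.
\end{corollary}

Thus $625/256<2.45$ is a valid constant throughout the original range $t\ge2$. The
limit of $\kappa_t$ is the quantity that \citet{ali} bound by $1.2985$. The
comparisons with KRLS in Theorem~3 and Corollary~1 of \citet{nytro} also follow,
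with smaller constants.

\begin{corollary}[Comparison with KRLS]\label{cor:krls}
Let $t\ge1$, let $\gamma>0$ satisfy $\gamma\nor K\le n$, and put
$\la=1/(\gamma t)$.
\begin{enumerate}
\item[(a)] We have
$\E\,\Risk(\breve f_{\gamma,t})\le\kappa_t^2\,\E\,\Risk(\bar f_\la)$.
\item[(b)] Under the hypotheses of Theorem~\ref{thm:bach},
$\E_M\E\,\Risk(\hat f_{m,\gamma,t})\le
\kappa_t^2(1+4\delta)\,\E\,\Risk(\bar f_\la)$.
\end{enumerate}
\end{corollary}

\subsection{Discussion}\label{sec:discussion}

Even in its shortest form, the argument of Section~\ref{sec:known} has to solve for
both estimators, derive two risk formulas in an eigenbasis, and prove the two
comparisons in~\eqref{eq:filters}, one for the bias and one for the variance. The
proof of Theorem~\ref{thm:main} is simpler in three respects.

First, the Tikhonov equation is never solved. It is multiplied once by a matrix,
and the bias and variance of its solution do not appear. Second, no variance is
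computed or estimated, although this was the longest part of the original proof.
The two sides of the first inequality in~\eqref{eq:chain} involve the same random
vector $u$, so its variance cancels. Third, the estimates~\eqref{eq:filters} are
not needed. Their place is taken by a single fact: the powers of a matrix between
$0$ and $I$ decrease.

Some of the ingredients are familiar. The geometric sum for the iterates is
classical \citep{engl}. As a spectral function, $W$ is the ratio of the two
filters, and \citet{ali} maximize its continuous time analogue to compare
variances. Other exact links between the two methods are also known. A gradient
iterate solves a ridge problem with a suitable matrix penalty
\citep{ali,sonthalia}, and the ridge solution is a geometrically weighted
combination of gradient iterates \citep{neu}. The step that is new, to our
knowledge, is to apply $W$ to the whole Tikhonov error, target included.

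\begin{remark}[Two misprints in the original formulation]\label{rem:misprints}
The recursion displayed in \citet{nytro} has $K_{nm}\beta$ where~\eqref{eq:nytro}
has $K_{nm}R\beta$, and their step size condition is printed as
$\gamma<\nor A^2$. Their proof analyzes~\eqref{eq:nytro} under the condition
$\nor{AA^\top}\le n/\gamma$, exactly as we do. The printed condition cannot be the
intended one. It allows $n=m=1$, $K=4$, $\gamma=1$ and $t=2$, for which the fitted
values are $-8y$ and $8y/9$. With $f_*=0$ the ratio of the risks is then $81>16$.
\end{remark}

\appendix

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claim about admissible step sizes is Proposition~\ref{prop:nystrom}(a). We
prove the risk bound.

\medskip\noindent\textbf{Passing to Fitted Values.}
The vectors $f_X=(f(x_1),\dots,f(x_n))$ with $f\in\hh$ form a subspace of $\R^n$,
which contains the columns of $A$. Let $\mu$ be the orthogonal projection of $\E y$
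on this subspace. Since $n\mathcal E(f)$ and $\nor{f_X-\E y}^2$ differ by a
constant, Pythagoras' theorem gives
\[
n\,\Risk(f)=\nor{f_X-\mu}^2 .
\]
Put $S=\frac\gamma nAA^\top$ and $T=I-S$. Then $S\,\E y=S\mu$, because
$A^\top(\E y-\mu)=0$. The fitted values $u_j=A\beta_j$ of NYTRO and
$v=K_{nm}\tilde\alpha$ of NKRLS with $\la=1/(\gamma t)$ satisfy
\begin{equation}\label{eq:uv}
u_0=0,\qquad u_j=Tu_{j-1}+Sy,\qquad (I+tS)\,v=tSy ,
\end{equation}
by~\eqref{eq:nytro} and by the normal equations,
Proposition~\ref{prop:nystrom}(b). Write $u=u_t$.

\medskip\noindent\textbf{Factoring the Iterate.}
The step size condition says that $0\preceq T\preceq I$, so
$I\succeq T\succeq T^2\succeq\dots\succeq0$. Let
$C=\frac1t\sum_{j=0}^{t-1}T^j$. Then $tCS=I-T^t$ by telescoping, and $u=tCSy$ by
the recursion. Multiplying the last equation of~\eqref{eq:uv} by $C$ gives
\[
u=Wv,\qquad W=C+(I-T^t).
\]
Both summands of $W$ lie between $0$ and $I$, so $\nor W\le2$.

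\medskip\noindent\textbf{Moving the Target.}
We have $\E u=tCS\mu=(I-T^t)\mu$, and therefore
\[
\nor{W\mu-\E u}^2=\nor{C\mu}^2
=\frac1{t^2}\sum_{i,j=0}^{t-1}\mu^\top T^{i+j}\mu
\;\ge\;\mu^\top T^{2t}\mu=\nor{\mu-\E u}^2 .
\]
For deterministic $a$, the difference $\E\nor{u-a}^2-\nor{a-\E u}^2$ does not
depend on $a$. Hence
\[
\E\nor{u-\mu}^2\le\E\nor{u-W\mu}^2=\E\nor{W(v-\mu)}^2
\le4\,\E\nor{v-\mu}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
We have $W=w_t(T)$ and $w_t\ge0$ on $[0,1]$. Hence $\nor W\le\kappa_t$, and
\eqref{eq:chain} shows that $\kappa_t^2$ is a valid constant.

Conversely, since $w_t(0)=1+1/t>w_t(1)$, the maximum of $w_t$ is attained at some
$r<1$. Take $n=m=1$, $K=1$, $f_*=0$, $\gamma=1-r$, and noise of positive variance.
Then $T=r$, $\mu=0$, $u=\kappa_tv$ and $\E v^2>0$, so the ratio of the risks is
$\kappa_t^2$.

The functions $w_1(r)=2-r$ and $w_2(r)=\frac{25}{16}-(r-\frac14)^2$ give $\kappa_1$
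and $\kappa_2$. For general $t$, the substitution $r=1-x/t$ yields
\[
\kappa_t=\sup_{x>0}h_t(x),\qquad
h_t(x)=\Big(1+\frac1x\Big)\Big(1-\big(1-\tfrac xt\big)_+^t\Big).
\]
Here the values $x>t$ do not affect the supremum, since for them
$h_t(x)=1+1/x<h_t(t)$. The sequence $(1-x/t)_+^t$ tends to $e^{-x}$ and is
nondecreasing in $t$. For $x<t$, the latter follows from the inequality of
arithmetic and geometric means, applied to $t$ copies of $1-x/t$ and one copy of
$1$; for $x\ge t$ it is trivial. Thus $h_t(x)$ decreases to $(1+1/x)(1-e^{-x})$.
All these functions, including the limit, extend continuously to $[0,\infty]$ with
value $1$ at both ends. By Dini's theorem the convergence is uniform, so the
suprema converge.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:krls}]
For (a), take $m=n$, so that $AA^\top=KK^\dag K=K$ and $S=\gamma K/n$. The vectors
$K\breve\alpha_j$ and $K\bar\alpha$ satisfy~\eqref{eq:uv}, whose solution is
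unique. Early stopping and KRLS therefore have the same fitted values, and the same
risks, as NYTRO and NKRLS respectively, and Corollary~\ref{cor:sharp} applies. For
(b), apply Corollary~\ref{cor:sharp} for each $M$, average over $M$, and use
Theorem~\ref{thm:bach}.
\end{proof}

\section{Two Standard Facts}

The following properties of the Nystr\"om method are well known. We include their
proofs for completeness.

\begin{proposition}\label{prop:nystrom}
Let $A=K_{nm}R$ with $RR^\top=K_{mm}^\dag$.
\begin{enumerate}
\item[(a)] We have $\nor A^2\le\nor K\le n\max_ik(x_i,x_i)$.
\item[(b)] For $\tilde\alpha$ as in~\eqref{eq:nkrls}, the vector
$v=K_{nm}\tilde\alpha$ satisfies $\la n\,v=AA^\top(y-v)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $K=\Phi\Phi^\top$, and let $\Phi_m$ consist of the rows of $\Phi$ selected by
$M$. Then $K_{nm}=\Phi\Phi_m^\top$ and $K_{mm}=\Phi_m\Phi_m^\top$, and
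$\Pi=\Phi_m^\top K_{mm}^\dag\Phi_m$ is the orthogonal projection on the range of
$\Phi_m^\top$.

Part (a) follows from $AA^\top=\Phi\Pi\Phi^\top\preceq K$ and
$\nor K\le\operatorname{Tr}K$.

For (b), the range of a sum of positive semidefinite matrices contains the range of
each summand. So $K_{nm}^\top y$ lies in the range of
$K_{nm}^\top K_{nm}+\la nK_{mm}$, and~\eqref{eq:nkrls} gives
$\la nK_{mm}\tilde\alpha=K_{nm}^\top(y-v)$. Multiply on the left by
$K_{nm}K_{mm}^\dag$, and use $K_{nm}K_{mm}^\dag K_{mm}=\Phi\Pi\Phi_m^\top=K_{nm}$.
\end{proof}

\end{document}
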